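# How Far Can the Denoised Gaussian Mechanism Be Improved? A Comparison Theorem for Private Release

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balle and Wang asked whether adding Gaussian noise and then denoising loses anything against the best private algorithm. We compare this approach with every mechanism that has the same concentrated privacy guarantee as Gaussian noise of standard deviation $\sigma$. In every dimension and for every finitely supported prior, none of these mechanisms returns the exact answer more often than the optimally decoded Gaussian mechanism with noise $\sigma/40$. No factor is lost in the probability, and $40$ cannot be replaced by any number below $2$. We deduce this from a comparison of the Laplace transforms of the squared errors, which holds at all inputs simultaneously. In the limit of weak signals, our inequality gives Talagrand's subgaussian comparison theorem and van Handel's strengthening of it.

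## 1 Introduction

A simple way to release a vector of statistics under differential privacy (DP) is to add Gaussian noise and then denoise. Balle and Wang (2018) calibrated the first step exactly and applied optimal estimators in the second. They left open how the combination compares with the best private algorithm. An algorithm that sees the true answer $\theta$ has options that a denoiser lacks. It can evaluate nonlinear functions of $\theta$, choose its queries adaptively, or run an exponential mechanism.

Our first result limits what these options are worth. Let $P_\theta$ be the output law of any mechanism whose Rényi divergences are at most those of the Gaussian mechanism with noise $\sigma$. For every finitely supported prior $\pi$ on $\mathbb R^d$, we prove
$$\int\max_\theta\ \pi(\theta)\,dP_\theta\ \le\ \int\max_\theta\ \pi(\theta)\,d\mathcal N\big(\theta,(\sigma/40)^2I\big).\tag{1}$$
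The two sides are the optimal probabilities of recovering $\theta$. There is no constant in front of the right side, so (1) is informative when recovery is almost certain, when it is exponentially unlikely, and when it barely beats guessing. The last regime already contains Talagrand's comparison theorem (Section 4).

Our second result, which implies the first, concerns approximate recovery. Give an error $e$ the score $\exp(-\lambda\|e\|^2)$. Small $\lambda$ corresponds to mean squared error and large $\lambda$ to exact recovery. Section 3 shows that a denoised Gaussian mechanism matches the expected score of any competitor at every input, after a constant rescaling of the noise and of $\lambda$. Section 2 shows that both rescalings are needed.

## 2 Limitations of the Denoised Gaussian Mechanism

A mechanism $M$ on $S\subseteq\mathbb R^d$ assigns an output law $P_\theta$ to each $\theta\in S$. A query $f$ with values in $S$ is released as $M(f(x))$. We call $M$ **$\sigma$-private** if its Rényi divergences satisfy
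$$D_\alpha(P_\theta\|P_{\theta'})\le\frac{\alpha\|\theta-\theta'\|^2}{2\sigma^2}\qquad\text{for all }\alpha>1\text{ and }\theta,\theta'\in S.$$
Equivalently, for every $\Delta$ and every $f$ of $L_2$ sensitivity $\Delta$, the release satisfies $\Delta^2/(2\sigma^2)$-zero-concentrated DP (zCDP; Bun and Steinke, 2016). A guarantee at one sensitivity can also suffice. If $M$ is defined on $\mathbb R^d$ and has this guarantee for a single $\Delta$, group privacy makes it $\sigma/2$-private on every $\Delta$-separated set.

The class includes all mechanisms with the privacy curve of the analytic Gaussian mechanism (Dong, Roth and Su, 2022). These are the mechanisms satisfying
$$P_\theta(E)-e^\varepsilon P_{\theta'}(E)\le\Phi\Big(\frac D{2\sigma}-\frac{\varepsilon\sigma}D\Big)-e^\varepsilon\Phi\Big(-\frac D{2\sigma}-\frac{\varepsilon\sigma}D\Big)\tag{2}$$
for all events $E$, all $\varepsilon\ge0$ and all $\theta\ne\theta'$, where $D=\|\theta-\theta'\|$.

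Throughout, $Z$ is a standard Gaussian vector and a *denoiser* is a randomized map $g:\mathbb R^d\to\mathbb R^d$. Given an $\mathbb R^d$-valued mechanism $M$ and $\lambda>0$, we look for a denoiser with
$$\mathbb E\,e^{-\gamma\lambda\|g(\theta+\tau Z)-\theta\|^2}\ \ge\ \mathbb E\,e^{-\lambda\|M(\theta)-\theta\|^2}\qquad\text{for all }\theta\in S,\tag{3}$$
where $\tau/\sigma$ and $\gamma$ are constants. Three examples delimit what is possible. Proofs of all numbered statements are in Appendix A.

### 2.1 Limitations at a Single Privacy Level

One pair $(\varepsilon,\delta)$ with $\delta>0$ cannot replace the whole curve. On the line, uniform noise on an interval of length $\Delta/\delta$ is $(0,\delta)$-DP. It perfectly separates two answers more than $\Delta/\delta$ apart, which Gaussian noise never does.

### 2.2 Limitations in the Noise Level

The Gaussian mechanism can be beaten even among mechanisms that share its entire privacy curve.

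**Theorem 1.** *Let $\tau>\sigma/2$ and $C>0$. There are a mechanism $M$ satisfying (2) on all of some $\mathbb R^d$ and a finite set $S\subset\mathbb R^d$ such that, for $\theta$ uniform on $S$ and every denoiser $g$,*
$$\mathbb P[M(\theta)=\theta]>C\cdot\mathbb P[g(\theta+\tau Z)=\theta].$$

### 2.3 Limitations in the Error Tolerance

No fixed reduction of the noise allows $\gamma=1$.

**Theorem 2.** *For all $\sigma,\tau>0$ there are a finite set $S$, a $\sigma$-private $M$ and $\lambda>0$ for which no denoiser satisfies (3) with $\gamma=1$.*

## 3 The Comparison Theorem

The negative logarithm of a score is a relative entropy plus a multiple of a mean squared error, both computed under a tilted output law. We bound this relative entropy from below for every private mechanism. We then build a denoiser whose cost is at most the same expression.

Rescale so that $\sigma=1$, fix $\gamma\in(0,1)$, and set
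$$N=\frac1{1-\gamma},\qquad s=1088N^2,\qquad t=256N.$$
Let $\theta$ be a finitely supported random point of $S$. Let $X$ be a random vector and $R>0$ a number with $\mathbb E\|X-\theta\|^2\le R$. Later, $X$ will be the tilted output of $M$. With $Z$ independent of $(\theta,X)$, put
$$Y=\theta+Z/\sqrt s,\qquad m=\mathbb E\|\theta-\mathbb E[\theta|Y]\|^2.$$
We write $\mathcal L(\cdot|\cdot)$ for conditional laws. The first lemma holds for every $s>0$ and does not use privacy.

**Lemma 3.** *Let $\theta'$ be a fresh draw from $\mathcal L(\theta|Y)$. For any family of laws $(P_\theta)$,*
$$\mathbb E\,\mathrm{KL}\big(\mathcal L(X|Y)\,\|\,P_{\theta'}\big)\ge s(m-R)/4.$$

If $m\le R/\gamma$, the posterior mean will be accurate enough, so suppose $m>R/\gamma$. We reveal $\zeta=\mathbb E[\theta|X,Y]$ gradually. For an independent Brownian motion $B$ in $\mathbb R^d$ and $a\ge0$, define
$$U_a=\big(Y,(u\zeta+B_u)_{u\le a^2}\big),\qquad v(a)=\mathbb E\|\theta-\mathbb E[\theta|U_a]\|^2,\qquad w(a)=\mathbb E\|\zeta-\mathbb E[\zeta|U_a]\|^2.$$
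Orthogonality gives $v(a)=w(a)+\mathbb E\|\theta-\zeta\|^2\le w(a)+R$. The function $w$ is continuous and decreases to zero, and $v(0)=m$. Hence there is a finite $A>0$ with
$$v(A)=R/\gamma,\qquad v(a)\le Nw(a)\quad\text{for }a\le A.\tag{4}$$
Write $\hat\theta=\mathbb E[\theta|U_A]=\mathbb E[\zeta|U_A]$ and
$$\Gamma=I(\theta;U_A|Y)-\frac{\sqrt t}2\int_0^Aw(a)\,da+\frac{tm}2.$$
The first term is the cost of guessing $U_A$ from $Y$. The integral limits how much of that cost a private mechanism can avoid.

**Lemma 4.** *If $M$ is $1$-private and $m>R/\gamma$, then $\mathbb E\,\mathrm{KL}(\mathcal L(X|\theta)\|P_\theta)\ge\Gamma$.*

A second Gaussian observation avoids as much, because we can correlate the guess with its noise.

**Lemma 5.** *There is a standard Gaussian vector $G$, independent of $Y$ and conditionally independent of $\theta$ given $U_A$, such that $\mathbb E\langle\theta,G\rangle\ge\frac12\int_0^Aw(a)\,da$.*

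This coupling defines the denoiser. The variables $X,U_A,G,\hat\theta$ only specify a public conditional law, and the denoiser does not observe them.

> **Algorithm 1: Coupled denoiser**
>
> **Public inputs:** the law of $(\theta,X)$, and $R,\gamma$.
> **Input:** one Gaussian release with $\tau^{-2}\ge s+t$.
>
> 1. Split the release into $Y\sim\mathcal N(\theta,I/s)$ and $Y'\sim\mathcal N(\theta,I/t)$, independent given $\theta$.
> 2. If $m\le R/\gamma$, return $\mathbb E[\theta|Y]$.
> 3. Otherwise set $H=\sqrt t\,(Y'-\mathbb E[\theta|Y])$ and return a draw from $\mathcal L(\hat\theta\,|\,Y,\,G=H)$.

For step 1, add noise to obtain $V\sim\mathcal N(\theta,I/(s+t))$. With a fresh standard Gaussian $Z'$, take $Y=V+\sqrt{t/(s(s+t))}\,Z'$ and $Y'=V-\sqrt{s/(t(s+t))}\,Z'$.

**Lemma 6.** *If $m>R/\gamma$, the output $O$ of Algorithm 1 satisfies*
$$-\mathbb E\log\mathbb E\big[e^{-\gamma\lambda\|O-\theta\|^2}\,\big|\,\theta\big]\le\Gamma+\lambda R.$$

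Lemmas 4 and 6 compare the two mechanisms on average over $\theta$. A separation argument makes the comparison pointwise.

**Theorem 7 (Comparison theorem).** *Let $M$ be an $\mathbb R^d$-valued $\sigma$-private mechanism on any set $S\subseteq\mathbb R^d$. For every $\gamma\in(0,1)$ and $\lambda>0$, there is a denoiser satisfying (3) with $\tau=(1-\gamma)\sigma/37$.*

## 4 Optimal Recovery

**Exact recovery.** Letting $\lambda\to\infty$ removes the loss in tolerance.

**Theorem 8.** *Let $S$ be finite and let $M$ be $\sigma$-private on $S$. There is a denoiser $g$ with*
$$\mathbb P[g(\theta+\sigma Z/40)=\theta]\ge\mathbb P[M(\theta)=\theta]\qquad\text{for every }\theta\in S.$$
*In particular, (1) holds for every prior on $S$.*

By Theorem 1, the best constant in place of $40$ lies in $[2,40]$. For a given prior, $g$ can be replaced by the posterior mode, which does not depend on $M$. One Gaussian release therefore serves all priors, even against mechanisms designed for each of them. Inequality (1) also limits attackers: their chance of reconstructing $\theta$ from any $\sigma$-private mechanism is at most their best chance against this Gaussian release.

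**Subgaussian processes.** The first-order term of (1) as $\sigma\to\infty$ gives a known result. It is due to Talagrand (1987) for $b=0$, and to van Handel (2025), building on Liu (2025), for general $b$.

**Corollary 9.** *Let $S$ be finite and let $(\xi_\theta)_{\theta\in S}$ be centered, with $\mathbb Ee^{\beta(\xi_\theta-\xi_{\theta'})}\le e^{\beta^2\|\theta-\theta'\|^2/2}$ for all $\beta,\theta,\theta'$. For an absolute constant $C$ and all real numbers $b_\theta$,*
$$\mathbb E\max_\theta\,(b_\theta+\xi_\theta)\le\mathbb E\max_\theta\,(b_\theta+C\langle Z,\theta\rangle).$$

**Logarithmic loss.** When the goal is a posterior of small entropy, Lemma 3 alone gives the sharp constant.

**Theorem 10.** *For every $\sigma$-private $M$ and every finitely supported prior, $I(\theta;M(\theta))\le I(\theta;\theta+\sigma Z/2)$. The constant $2$ cannot be lowered.*

**Related work.** Gaussian noise is asymptotically optimal among additive mechanisms in high dimension under strong privacy (Wei, Bienstock and Polychroniadou, 2026), and nearly optimal among unbiased mechanisms (Nikolov and Tang, 2023). Błasiok et al. (2019) use Gaussian noise and projections to obtain optimal sample complexity under zCDP at constant error. These results concern worst-case error. Kim, Park and Jung (2026) improve denoising by empirical Bayes. Optimality for all priors at once holds for the geometric mechanism on a single count (Ghosh, Roughgarden and Sundararajan, 2009), but fails for histograms under pure DP (Brenner and Nissim, 2010).

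The closest results to (1) restrict either the set or the mechanism. For two points, (1) follows from conversions of zCDP to Gaussian DP, for which Chen, Pandey and Awan (2026) give the sharp form. When $M$ adds Gaussian noise to a contraction of $\theta$, Mourtada (2023) proves (1) for uniform priors, and Aishwarya and Li (2024) compare the mutual informations. Neither needs to rescale the noise. To our knowledge, Theorems 7 and 8 are new for general mechanisms.

Our proofs use three earlier ideas. Inequality (5) below is the weak triangle inequality for Rényi divergences (Bun and Steinke, 2016). Chaining with mutual information appears in Asadi, Abbe and Verdú (2018). Lemma 5 is a truncated, coupling form of the relation between Gaussian width and integrated estimation error used by Zadik (2026).

## 5 Conclusion and Discussion

For exact recovery under concentrated privacy, restricting to Gaussian noise and post-processing costs a worst-case factor between $2$ and $40$ in the noise scale. The upper bound does not depend on the dimension or the prior. We have not optimized it, and we make no claim that the denoisers are efficient.

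The denoiser in Theorem 7 depends on $\lambda$. We do not know whether a single denoiser can make the Gaussian error stochastically smaller than a constant multiple of the error of $M$. That would extend the comparison to all nondecreasing losses.

## A Proofs

We repeatedly use the Donsker–Varadhan inequality $\mathbb E_QF\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^F$, abbreviated DV.

### A.1 Proofs from Section 2

**Proof of Theorem 1.** Let $\sigma=1$ and choose $\beta<1$ with $1/\tau<2\beta$. Put $S=\{-h,h\}^d$ and
$$L=\sup_{u\in\mathbb R}\big(e^{-\beta^2(u-h)^2/2}+e^{-\beta^2(u+h)^2/2}\big).$$
For a small $p>0$, let $M(\theta)$ equal $x\in S$ with probability $pL^{-d}e^{-\beta^2\|\theta-x\|^2/2}$. These probabilities sum to at most $p$. With the remaining probability, $M$ returns $0$.

*Privacy.* For nonempty $E\subseteq S$, write $q(\theta)=P_\theta(E)\le p$. The function $\log q(\theta)+\beta^2\|\theta\|^2/2$ is convex, so for every $y$,
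$$0\ge\log q(\theta+y)\ge\log q(\theta)+\langle\nabla\log q(\theta),y\rangle-\beta^2\|y\|^2/2.$$
Maximizing over $y$ gives $\|\nabla q\|\le\beta q\sqrt{2\log(1/q)}$. As $q\to0$, we have $\Phi'(\Phi^{-1}(q))\sim q\sqrt{2\log(1/q)}$. Thus $\Phi^{-1}(P_\theta(E))$ is $1$-Lipschitz in $\theta$ once $p$ is small enough in terms of $\beta$. Taking complements covers the events that contain $0$. The left side of (2) is therefore at most $\sup_u[\Phi(u+D)-e^\varepsilon\Phi(u)]$, which equals the right side.

*Accuracy.* Suppose $k=\beta h\ge3$. By symmetry we may take $u\ge0$, and substituting $y=k-\beta u$ gives
$$\log L=\sup_{y\le k}\big[-y^2/2+\log(1+e^{-2k^2+2ky})\big].$$
For $y\le1/(2k)$, the bracket is at most $e^{1-2k^2}$. On $[1/(2k),k/2]$ it is at most $-1/(8k^2)+e^{-k^2}<0$. On $[k/2,k]$ it is at most $-k^2/8+\log2<0$. Hence $M$ succeeds on $S$ with probability at least $p\exp(-d\,e^{1-2\beta^2h^2})$.

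The best Gaussian decoder takes signs, and succeeds with probability at most $\exp(-d\,\Phi(-h/\tau))$. Since $1/(2\tau^2)<2\beta^2$, a large $h$ gives $\Phi(-h/\tau)>e^{1-2\beta^2h^2}$. Now let $d\to\infty$. ∎

**Proof of Theorem 2.** In $\mathbb R\times\mathbb R^J$, give $\theta_0=(h,0)$ prior mass $1/2$ and each $\theta_j=(-h,4\sigma e_j)$ mass $1/(2J)$. Let $M$ add $\mathcal N(0,\sigma^2)$ noise to the norm of the second block. It returns $(h,0)$ if the result is below $2\sigma$, and $(-h,0)$ otherwise. This mechanism is $\sigma$-private, with average squared error
$$8\sigma^2+4h^2\Phi(-2)<8\sigma^2+h^2/10.$$

Choose $h$ so small that estimating a uniform $\pm h$ under noise $\tau$ has Bayes risk above $h^2/2$. Given $j\ne0$, the noisy second block has $\chi^2$-divergence $(e^{16\sigma^2/\tau^2}-1)/J$ from pure noise. So for large $J$, the Gaussian Bayes risk in the first coordinate is at least $h^2/2$.

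In the second block, that risk is $8\sigma^2-16\sigma^2\sum_{j\ge1}\mathbb Ep_j^2$, where $p_j$ is the posterior probability of $\theta_j$. Bounding $p_1$ by $p_1/p_0$ gives
$$\sum_{j\ge1}\mathbb Ep_j^2=\tfrac12\mathbb E[p_1|\theta=\theta_1]\le\frac{e^{\|\theta_1-\theta_0\|^2/\tau^2}}{2J}\longrightarrow0.$$
For large $J$, every denoiser therefore has average squared error at least $h^2/4$ above that of $M$.

Projecting onto the convex hull of $S$ only reduces errors, so we may assume they are uniformly bounded. Then $e^{-\lambda x}=1-\lambda x+O(\lambda^2)$ uniformly, and (3) with $\gamma=1$ fails for small $\lambda$. ∎

### A.2 Proofs from Section 3

**Proof of Lemma 3.** The left side is the relative entropy between two laws of $(\theta',Y,X)$. The first is the true law. The second keeps the law of $(\theta',Y)$ and then draws $X$ from $P_{\theta'}$. Under the second law, $Y-\theta'\sim\mathcal N(0,I/s)$ is independent of $(\theta',X)$.

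Put $b=\mathbb E[X|\theta]$ and $e=b-\theta$. Let $b',e'$ be the same functions evaluated at $\theta'$, and define
$$F=\frac s2\langle Y-\theta',X-b'\rangle-\frac s8\|X-b'\|^2.$$
Under the second law, $\mathbb Ee^F=1$. By DV, it suffices to bound $\mathbb EF$ from below under the true law.

There, $X$ is independent of $(Y,\theta')$ given $\theta$, and $\theta,\theta'$ are i.i.d. given $Y$. Exchanging $\theta$ with $\theta'$ and averaging shows that
$$\mathbb E\langle Y-\theta',b-b'\rangle=\tfrac12\mathbb E\langle\theta-\theta',b-b'\rangle.$$
Consequently,
$$\begin{aligned}\frac8s\,\mathbb EF&=2\mathbb E\langle\theta-\theta',b-b'\rangle-\mathbb E\|b-b'\|^2-\mathbb E\|X-b\|^2\\&=\mathbb E\|\theta-\theta'\|^2-\mathbb E\|e-e'\|^2-\mathbb E\|X-b\|^2.\end{aligned}$$
The first term is $2m$. Conditional independence gives $\mathbb E\|e-e'\|^2\le2\mathbb E\|e\|^2$, and $\mathbb E\|e\|^2+\mathbb E\|X-b\|^2\le R$. The right side is thus at least $2m-2R$. ∎

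**Proof of Lemma 4.** Write $K=\mathbb E\,\mathrm{KL}(\mathcal L(X|\theta)\|P_\theta)$, which we may assume finite.

*Changing the input.* For any law $Q$, any $x,x'\in S$ and any $c\in(0,1)$,
$$\mathrm{KL}(Q\|P_x)\ge(1-c)\,\mathrm{KL}(Q\|P_{x'})-\frac{\|x-x'\|^2}{2c}.\tag{5}$$
Indeed, DV with $F=(\alpha-1)\log(dP_x/dP_{x'})$ gives
$$\mathrm{KL}(Q\|P_{x'})\le\frac\alpha{\alpha-1}\mathrm{KL}(Q\|P_x)+D_\alpha(P_x\|P_{x'}).$$
Take $\alpha=1/c$ and use privacy.

*The chain.* Set $a_0=0$ and $a_k=\min(2^{k+1}\sqrt N,A)$ for $k\ge1$. Let $n$ be the first index with $a_n=A$. Let $\mathcal F_k$ be generated by $U_{a_k}$ for $k<n$, and let $\mathcal F_n$ be generated by $(U_A,\theta)$. Draw $\theta_k$ from $\mathcal L(\theta|\mathcal F_k)$, with fresh randomness for each $k$. In particular, $\theta_n=\theta$. Define
$$K_k=\mathbb E\,\mathrm{KL}\big(\mathcal L(X|\mathcal F_k)\|P_{\theta_k}\big),\qquad J_k=I(X;U_{a_{k+1}}|U_{a_k}).$$
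For $k<n$, the chain rule gives
$$\mathbb E\,\mathrm{KL}\big(\mathcal L(X|\mathcal F_{k+1})\|P_{\theta_k}\big)=K_k+I(X;\mathcal F_{k+1}|\mathcal F_k)\ge K_k+J_k.$$
Given $\mathcal F_k$, the points $\theta_k$ and $\theta_{k+1}$ are i.i.d. with law $\mathcal L(\theta|\mathcal F_k)$. Hence $\mathbb E\|\theta_k-\theta_{k+1}\|^2=2v(a_k)$. Applying (5) with $c_k=2^{-k-2}$ yields
$$K_{k+1}\ge(1-c_k)(K_k+J_k)-v(a_k)/c_k.$$
Iterating, and using $\prod_{j\ge k}(1-c_j)\ge1-2c_k$, we obtain
$$K_n\ge\frac{K_0}2+\sum_{k<n}J_k-\sum_{k<n}\Big(2c_kJ_k+\frac{v(a_k)}{c_k}\Big).\tag{6}$$

*The error terms.* Given $U_{a_k}$, compare the next part of the path with a Brownian motion of drift $\mathbb E[\zeta|U_{a_k}]$. Mutual information is at most the average divergence from this reference, so
$$J_k\le\tfrac12(a_{k+1}^2-a_k^2)\,w(a_k)\le8N4^kw(a_k).$$
By (4), the $k$th term of the last sum in (6) is then at most $8N2^kw(a_k)$. For $k=0$, this is at most $8Nm$. For $1\le k<n$,
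$$8N2^k=4\sqrt N\,a_k\le8\sqrt N\,(a_k-a_{k-1}).$$
Since $w$ is nonincreasing, that sum is at most $8Nm+8\sqrt N\int_0^Aw$.

*The endpoints.* Lemma 3 and $m-R\ge m/N$ give $K_0/2\ge136Nm$. Since $X$ and $Y$ are independent given $\theta$,
$$K_n=K+I(X;U_A|\theta,Y).$$
Since $U_A$ and $\theta$ are independent given $(X,Y)$,
$$\sum_{k<n}J_k=I(X;U_A|Y)=I(\theta;U_A|Y)+I(X;U_A|\theta,Y).$$
These informations are finite by the bound on $J_k$. Substituting in (6) and cancelling gives
$$K\ge I(\theta;U_A|Y)+128Nm-8\sqrt N\int_0^Aw=\Gamma.\qquad∎$$

**Proof of Lemma 5.** First consider any bounded random vector $\xi$ independent of $Z$. Let $\omega(a)$ be its minimum mean squared error given $a\xi+Z$, and put $\hat\xi=\mathbb E[\xi|A\xi+Z]$. Define
$$\psi(a)=\max\ \mathbb E\langle T,a\xi+Z\rangle,$$
where the maximum is over couplings of $a\xi+Z$ with a vector $T$ distributed as $\hat\xi$.

Realize an optimal $T$ at $a$ so that it is conditionally independent of $(\xi,Z)$ given $a\xi+Z$. It is then a randomized estimator of $\xi$, so $\mathbb E\|T-\xi\|^2\ge\omega(a)$. Also $\mathbb E\|T\|^2\le\mathbb E\|\xi\|^2$. Together these give
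$$\mathbb E\langle T,\xi\rangle\le\mathbb E\|\xi\|^2-\omega(a)/2.$$
The same $T$ is admissible at every $a'<a$, and therefore
$$\psi(a')\ge\psi(a)-(a-a')\big(\mathbb E\|\xi\|^2-\omega(a)/2\big).$$
Summing over finer and finer partitions of $[0,A]$ gives
$$\psi(0)\ge\psi(A)-A\,\mathbb E\|\xi\|^2+\tfrac12\int_0^A\omega.$$
Finally, $\psi(A)\ge\mathbb E\langle\hat\xi,A\xi+Z\rangle=\mathbb E\langle\xi,A\xi+Z\rangle=A\,\mathbb E\|\xi\|^2$. Thus $\psi(0)\ge\frac12\int_0^A\omega$.

Apply this to $\xi=\zeta$, conditionally on $Y$. The endpoint of the path in $U_a$ is sufficient for $\zeta$. So $\omega(a)$ averages to $w(a)$, and $\hat\xi$ has law $\mathcal L(\hat\theta|Y)$. Optimal couplings can be chosen measurably in $Y$ (Villani, 2009, Corollary 5.22). Draw $G$ from this coupling given $(Y,\hat\theta)$, using fresh randomness. It has the required independence properties, and
$$\mathbb E\langle\theta,G\rangle=\mathbb E\langle\hat\theta,G\rangle\ge\tfrac12\int_0^Aw.\qquad∎$$

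**Proof of Lemma 6.** Write $\bar\theta=\mathbb E[\theta|Y]$. Let $\Pi_\theta=\mathcal L(Y,H,O|\theta)$ and $\widetilde\Pi_\theta=\mathcal L(Y,G,\hat\theta|\theta)$. Their first marginals agree. Under $\Pi_\theta$, given $Y$, the second component has law $\mathcal N(\sqrt t(\theta-\bar\theta),I)$ and the third is drawn from the kernel $\mathcal L(\hat\theta|Y,G)$.

Since $\mathcal L(G|Y)=\mathcal N(0,I)$, the Gaussian likelihood ratio gives
$$\mathbb E\,\mathrm{KL}(\widetilde\Pi_\theta\|\Pi_\theta)=I(\theta;G,\hat\theta|Y)-\sqrt t\,\mathbb E\langle\theta-\bar\theta,G\rangle+\frac{tm}2.$$
Data processing bounds the first term by $I(\theta;U_A|Y)$, and $\mathbb E\langle\bar\theta,G\rangle=0$. By Lemma 5, the right side is at most $\Gamma$. Now DV and (4) give
$$-\mathbb E\log\mathbb E\big[e^{-\gamma\lambda\|O-\theta\|^2}\big|\theta\big]\le\Gamma+\gamma\lambda\,\mathbb E\|\hat\theta-\theta\|^2=\Gamma+\lambda R.\qquad∎$$

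**Proof of Theorem 7.** Take $\sigma=1$. Then $\tau^{-2}=1369N^2\ge s+t$. Denote the left and right sides of (3) by $q_g(\theta)$ and $q(\theta)$.

*Averages.* Fix a finitely supported probability measure $\mu$ on $S$. Draw $\theta\sim\mu$, and draw $X$ given $\theta$ from $e^{-\lambda\|x-\theta\|^2}P_\theta(dx)/q(\theta)$. This law has a finite second moment, and
$$\mathbb E\,\mathrm{KL}(\mathcal L(X|\theta)\|P_\theta)+\lambda\,\mathbb E\|X-\theta\|^2=-\mathbb E_\mu\log q.$$
For any $R>\mathbb E\|X-\theta\|^2$, let $g$ be Algorithm 1. If $m\le R/\gamma$, Jensen's inequality gives $-\mathbb E_\mu\log q_g\le\lambda R$. Otherwise Lemmas 4 and 6 apply. In both cases,
$$-\mathbb E_\mu\log q_g\le\mathbb E\,\mathrm{KL}(\mathcal L(X|\theta)\|P_\theta)+\lambda R.$$
Letting $R$ decrease to $\mathbb E\|X-\theta\|^2$, we conclude that
$$\sup_g\ \mathbb E_\mu\log q_g\ge\mathbb E_\mu\log q.\tag{7}$$

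*A single denoiser.* Temporarily allow outputs in the one-point compactification $\overline{\mathbb R^d}$, with score zero at infinity. Such kernels, identified up to Lebesgue null sets, form a convex weak-$*$ compact subset of the dual of $L^1(\mathbb R^d;C(\overline{\mathbb R^d}))$. Each map $g\mapsto q_g(\theta)$ is linear and continuous.

For finite $S_0\subseteq S$, consider
$$\mathcal C=\{y\in\mathbb R^{S_0}:\ \text{some }g\text{ has }q_g(\theta)\ge e^{y_\theta}\text{ for all }\theta\in S_0\}.$$
This set is nonempty, closed, convex and closed under decreasing coordinates. If it omitted $(\log q(\theta))_{\theta\in S_0}$, a probability vector $\mu$ would strictly separate the two, contradicting (7). So (3) can be met on every finite subset of $S$. By compactness, it can be met on all of $S$. Replacing the output at infinity by $0$ only increases the scores. ∎

### A.3 Proofs from Section 4

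**Proof of Theorem 8.** Apply Theorem 7 with $\gamma=3/40$, so that $\tau=\sigma/40$, and round the denoiser to a nearest point of $S$. Let $\rho$ be the minimum distance in $S$. A wrong rounding requires an error of at least $\rho/2$. Hence the rounded denoiser succeeds at each $\theta$ with probability at least
$$\mathbb P[M(\theta)=\theta]-e^{-\gamma\lambda\rho^2/4}.$$
Let $\lambda\to\infty$ and take a weak-$*$ cluster point of these $S$-valued kernels.

For (1), apply this to $M$ followed by its Bayes decoder, which is still $\sigma$-private, and average over $\pi$. ∎

**Proof of Corollary 9.** Conditioning on a finite $\sigma$-field preserves the hypothesis, by Jensen's inequality. By martingale convergence, we may therefore assume that $\xi$ is bounded.

For $\eta>0$ with $\eta\|\xi\|_\infty\le1/2$, let $P_\theta$ have density $1+\eta\xi_\theta$. Then
$$\frac{dP_\theta}{dP_{\theta'}}=1+\eta V,\qquad V=\frac{\xi_\theta-\xi_{\theta'}}{1+\eta\xi_{\theta'}}.$$
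The variable $V$ is centered under $P_{\theta'}$. Also $|V|\le2|\xi_\theta-\xi_{\theta'}|$, and the density of $P_{\theta'}$ is at most $2$. The moment characterization of subgaussian variables therefore gives an absolute constant $c$ with
$$\mathbb E_{P_{\theta'}}(1+\eta V)^\alpha\le\mathbb E_{P_{\theta'}}e^{\alpha\eta V}\le e^{c^2\alpha^2\eta^2\|\theta-\theta'\|^2/2}.$$
Use this for $\alpha\ge2$, and use $D_\alpha\le D_2$ for $\alpha<2$. It follows that the family is $1/(2c\eta)$-private.

For small $\eta$, apply (1) with $\pi(\theta)\propto1+\eta b_\theta$ and write $C=80c$. This gives
$$\mathbb E\max_\theta\,(1+\eta b_\theta)(1+\eta\xi_\theta)\le\mathbb E\max_\theta\,(1+\eta b_\theta)\,e^{C\eta\langle Z,\theta\rangle-C^2\eta^2\|\theta\|^2/2}.$$
Subtract $1$, divide by $\eta$, and let $\eta\to0$. ∎

**Proof of Theorem 10.** Let $\sigma=1$, and take $Y,\theta',m$ as in Lemma 3 with $s=4$. Apply that lemma with $X=\theta$, the family $\mathcal L(\theta|\theta')$ and $R\downarrow0$. It gives
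$$I(\theta;Y)-I(\theta;\theta')=I(\theta;Y|\theta')\ge m.$$
Run $M$ independently of $(Y,\theta')$ given $\theta$. Privacy with $\alpha\downarrow1$ gives
$$I(\theta;M(\theta)|\theta')\le\mathbb E\,\mathrm{KL}(P_\theta\|P_{\theta'})\le\tfrac12\mathbb E\|\theta-\theta'\|^2=m.$$
Therefore $I(\theta;M(\theta))\le I(\theta;\theta')+m\le I(\theta;Y)$.

For sharpness, take the uniform prior on two points at distance $D$. Randomized response with error probability $1/(1+e^{D^2/2})$ is $1$-private on this set. As $D\to\infty$, it leaves conditional entropy $e^{-(1+o(1))D^2/2}$. Gaussian noise $\tau$ leaves conditional entropy at least its Bayes error,
$$\Phi\big(-D/(2\tau)\big)=e^{-(1+o(1))D^2/(8\tau^2)}.$$
This is larger for large $D$ whenever $\tau>1/2$. ∎
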